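# Full Posterior Caching from Marginal Samples: Sharp Bounds on the Cost of Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache that observes only its own hits can decide what to store by sampling a popularity profile from its posterior. Bura et al. judged this algorithm infeasible, because the posterior is a Dirichlet mixture that grows exponentially with the number of misses. They turned instead to marginal sampling, which draws one independent weight per file. We study how many marginal samples it takes to produce one exact sample of the full posterior after $T$ requests. For any Dirichlet prior of total weight $\alpha_0\ge1$ and any caching policy, our sampler uses at most $1.5\sqrt{1+T/\alpha_0}$ of them, on average over the prior. If some file has never been cached, an $O(\sqrt T)$ bound holds for every history, and we identify the exact worst case. We then show, for caches of size at least two, that no choice of marginal distributions or selection rule improves the exponent $1/2$. Finally, we construct a fixed profile and a policy that caches every file, under which all such samplers have superpolynomial cost.

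## I. Introduction

In many content distribution systems, a request reaches a cache only if the cache holds the requested file. A hit then reveals which file was wanted, whereas a miss reveals only that it was one of the files stored elsewhere. A miss is still informative, because popularities sum to one. However, it couples the estimates of all the uncached files.

Bura et al. [1] proposed two versions of posterior sampling [2] for this *caching bandit*. Full posterior sampling (CB-FPS) retains the coupling, and marginal posterior sampling (CB-MPS) treats each file separately. CB-FPS had the smaller regret in their simulations, but they could run it only on small systems. With $L$ files and a cache of size $C$, each miss splits every Dirichlet component of the posterior into $L-C$ components. They concluded that the algorithm is infeasible to implement.

Our goal is to find how far this conclusion can be improved. Suppose that we may draw several marginal samples and keep one. How many must we draw for the one we keep to follow the full posterior exactly?

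### Main Results

We propose a rejection sampler whose proposals consist of one independent Gamma weight per file. Its output follows the full posterior for every history and every Dirichlet prior. The resulting caching algorithm therefore has exactly the regret of CB-FPS.

We first consider histories in which some files, of total prior weight $\kappa$, have never been cached. We show that a cache that never changes is the worst case for our sampler, and compute its cost in closed form (Theorem 2). After $M$ misses, and for $\kappa\ge1$, the expected number of proposals is at most $1.09\sqrt{1+M/\kappa}$, whatever the sizes of the library and the cache.

We next allow every file to be cached, and draw the profile from a prior of total weight $\alpha_0\ge1$. For every policy, including CB-FPS itself, the expected number of proposals is at most $1.5\sqrt{1+Th^*/\alpha_0}$. Here $h^*\le1$ is the mean hit rate of a genie that knows the profile (Theorem 6).

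We then prove lower bounds for all samplers that select among i.i.d. draws of independent weights, even if they may err by $1/4$ in total variation. For symmetric priors and $C\ge2$, in parameter ranges given in Theorem 7, both upper bounds are optimal up to an absolute constant. Moreover, the two hypotheses cannot both be dropped. For one fixed profile, an adaptive policy that caches every file forces $2^{\Omega(L^{1/5})}$ draws after $O(L^2)$ requests, with high probability (Theorem 9).

### Related Work

Dirichlet posteriors for censored categorical data were studied by Dickey, Jiang and Kadane [3]. Nested censoring leads to closed forms, such as the generalized Dirichlet distribution of Connor and Mosimann [4]. Distinct caches of equal size are never nested, and we use that distribution only as a comparison in the analysis.

Our posterior is also a special case of the posterior in latent Dirichlet allocation. For that model, Maennel [5] gives exact inference in time exponential in the number of observations. Sontag and Roy [6] prove that sampling is NP-hard for very small Dirichlet parameters. When all parameters are at least one, the posterior is log-concave, and general methods [7] sample it approximately using a number of likelihood evaluations polynomial in the dimension. Under the hypotheses above, our sampler is exact, permits arbitrarily small individual parameters, and uses a number of proposals that does not grow with the dimension.

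Closest in purpose is the work of Tsuchiya, Honda and Sugiyama [8]. They implement exact posterior sampling for partial monitoring by rejection from a Gaussian proposal, and assess the number of rejections experimentally. Closest in method is the work of Koehler, Lee and Risteski [9] on Ising models. They tune a proposal by a fixed point equation and apply Jensen's inequality, obtaining a cost exponential in the trace of an interaction matrix. We apply Jensen's inequality under a nested posterior instead, and a rearrangement inequality shows that the nested case is extremal.

Our fixed point equation is Turnbull's self-consistency equation [10] with prior counts added. The last step of the rearrangement is the classical extremality of comonotone sums [11]. The form of Theorem 2 is reminiscent of Gurvits's capacity inequalities [12]. Our final example uses the negative bias of adaptively collected data [13].

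## II. System Model

We use the partial observation model of [1]. The library is $\mathcal L=\{1,\dots,L\}$ and the cache holds $C<L$ files. Requests are independent draws from a profile $\mu$. In each round, a possibly randomized policy chooses the cache contents from the history of past caches and observations. It sees the requested file on a hit, and otherwise learns only that a miss occurred. For a vector $v$ and a set $A$, we write $v(A)=\sum_{i\in A}v_i$.

The prior is $\mathrm{Dir}(\alpha_1,\dots,\alpha_L)$, with all $\alpha_i>0$ and total weight $\alpha_0=\sum_i\alpha_i$. Consider a history $h$ of $T$ rounds, with $H$ hits and $M=T-H$ misses. Let $a_i$ be $\alpha_i$ plus the number of hits on file $i$, and set
$$a=\sum_i a_i=\alpha_0+H,\qquad N=a+M=\alpha_0+T.$$
Let $A_s$ be the set of files outside the cache at the $s$th miss. The posterior density on the simplex is
$$f(\mu)=\frac1Z\prod_{i=1}^L\mu_i^{a_i-1}\prod_{s=1}^M\mu(A_s),\tag{1}$$
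where $Z$ is the normalizing constant. CB-FPS draws a profile from $f$ and caches its $C$ most popular files.

A **marginal sampler** works as follows. Given $h$, it fixes the laws of independent positive weights $Y_1,\dots,Y_L$. These laws may depend on $h$ in any way. It then draws independent copies of $Y/Y(\mathcal L)$, stops according to a possibly randomized rule, and outputs one of the copies drawn. Its **cost** on $h$ is the expected number of copies. Since normalization does not change the ranking of files, CB-MPS is a marginal sampler of cost one.

Running times count real arithmetic operations, elementary function evaluations, and draws of uniform or Gamma variables. Throughout, we write
$$\omega(x)=\frac{x^xe^{-x}}{\Gamma(x)}.$$

## III. Caching with Exact Posterior Samples

### A. Caching Bandit with Rejection Posterior Sampling

We attach a multiplier $\lambda_s$ to each miss, and define
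$$r_i=N-\sum_{s:\,i\in A_s}\lambda_s,\qquad \Phi(\lambda)=\sum_i a_i\log r_i+\sum_s\log\lambda_s.$$
We call $\lambda$ feasible if all $\lambda_s$ and all $r_i$ are positive. The feasible set is bounded, and $\Phi$ is strictly concave and tends to $-\infty$ at its boundary. Hence $\Phi$ has a unique maximizer.

**Algorithm 1: CB-RPS (one round)**

1. Compute the maximizer $\lambda$ of $\Phi$.
2. Draw independent Gamma variables $Y_i$ with shape $a_i$ and rate $r_i$. Set $\hat\mu=Y/Y(\mathcal L)$.
3. Accept $\hat\mu$ with probability $\left(\frac{r\cdot\hat\mu}{a}\right)^{a}\prod_s\lambda_s\hat\mu(A_s)$. On rejection, return to step 2.
4. Cache the $C$ files with the largest $\hat\mu_i$.

**Proposition 1.** *For every feasible $\lambda$, the accepted profile has density $f$. Each proposal is accepted with probability*
$$\rho(\lambda)=\frac{Z\,\Gamma(a)\,a^{-a}}{\prod_i\Gamma(a_i)}\,e^{\Phi(\lambda)}.\tag{2}$$

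*Proof.* On the simplex, $r\cdot\mu+\sum_s\lambda_s\mu(A_s)=N$. The AM-GM inequality with weights $a,1,\dots,1$ shows that the expression in step 3 is at most one. Integrating out $Y(\mathcal L)$ gives the proposal density
$$\Gamma(a)\,(r\cdot\mu)^{-a}\prod_i\frac{r_i^{a_i}\mu_i^{a_i-1}}{\Gamma(a_i)}.$$
Its product with the expression in step 3 is $\rho(\lambda)f(\mu)$. ∎

We denote the cost of CB-RPS by $\mathrm{cost}(h)=1/\max_\lambda\rho(\lambda)$.

*Remark 1.* The algorithm stores $O(L+CM)$ numbers between rounds, and one proposal takes $O(L+CM)$ operations. Step 1 need not be exact. By (2), an error of $\epsilon$ in the value of $\Phi$ multiplies the cost by $e^\epsilon$ and leaves the output law unchanged.

Let $\underline\alpha=\min\{1,\alpha_1,\dots,\alpha_L\}$. The function $-\Phi/\underline\alpha$ is self-concordant. At the feasible point $(1,\dots,1)$, the value of $\Phi$ is within $M(1+\log N)$ of its maximum. Newton's method therefore reaches constant accuracy in $O(M(1+\log N)/\underline\alpha)$ iterations [14, Sec. 9.6]. Thus the cost bounds below also give polynomial bounds on the expected running time.

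### B. Histories with an Uncached File

We now present the first guarantee for CB-RPS. It makes no assumption on how the history was generated.

**Theorem 2.** *Let $K$ be a nonempty set of files that have never been cached in $h$, and let $\kappa=\sum_{i\in K}\alpha_i$. Then*
$$\mathrm{cost}(h)\le\frac{\omega(\kappa+M)\,\omega(\alpha_0+H)}{\omega(\kappa)\,\omega(\alpha_0+T)}\le1.09\,\frac{\sqrt{\min\{\kappa+M,\ \alpha_0+H\}}}{\min\{\kappa,\sqrt\kappa\}}.$$
*The first inequality is an equality if the cache has always been $\mathcal L\setminus K$.*

*Remark 2.* Suppose that the model includes one extra category, of prior weight one, for uncacheable or unlisted content. Then exact posterior sampling in round $t$ has cost at most $1.09\sqrt t$ on every request sequence.

The proof of Theorem 2 rests on three lemmas. Let $\psi=\Gamma'/\Gamma$, and put
$$d(y)=\log y-\psi(y),\qquad \eta(y)=y^2\psi'(y)-y.$$

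**Lemma 3.** *The function $\eta$ is convex and decreasing, takes values in $(1/2,1)$, and satisfies*
$$x\,d(rx)=\int_r^\infty\eta(ux)\,u^{-2}\,du\qquad(r,x>0).\tag{3}$$
*The ratio $\omega(x)/\sqrt x$ increases to $(2\pi)^{-1/2}$, and $\omega(x)/x$ decreases. For $r\le r'$, the ratio $\omega(rx)/\omega(r'x)$ is nondecreasing in $x$.*

*Proof.* We have $\psi'(y)=\int_0^\infty e^{-yt}g(t)\,dt$, where
$$g(t)=\frac{t}{1-e^{-t}}=\frac t2+\frac t2\coth\frac t2.$$
The function $g$ is strictly convex, because $(x\coth x)''=2(x\coth x-1)/\sinh^2x>0$. Also $g(0)=1$, $g'(0)=1/2$ and $g'(\infty)=1$. Two integrations by parts give
$$\eta(y)=\frac12+\int_0^\infty e^{-yt}g''(t)\,dt,$$
which proves the claims about $\eta$. Identity (3) follows from $d'(y)=-\eta(y)/y^2$ and $d(\infty)=0$.

The derivative of $\log\omega(x)$ with respect to $\log x$ is $x\,d(x)$. By (3), this is decreasing and lies in $(1/2,1)$. The monotonicity claims about $\omega$ follow, and Stirling's formula gives the limit. ∎

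**Lemma 4.** *Let $0<r<r'$ and $u,v>0$. Let $B\sim\mathrm{Beta}(ru,rv)$ and $B'\sim\mathrm{Beta}(r'u,r'v)$. Then $\mathbb E\phi(B)\le\mathbb E\phi(B')$ for concave $\phi$. Moreover, for $z\ge0$,*
$$\mathbb E\log(z+B')-\mathbb E\log(z+B)\le\mathbb E\Big[\frac{B'}{z+B'}\Big]\big(\mathbb E\log B'-\mathbb E\log B\big).\tag{4}$$

*Proof.* Take independent unit-rate Gamma variables $X_1,X_2,X_3,X_4$ with shapes $ru$, $(r'-r)u$, $rv$, $(r'-r)v$. Set
$$B=\frac{X_1}{X_1+X_3},\quad B'=\frac{X_1+X_2}{\sum_jX_j},\quad \xi_1=\frac{r'}r\frac{X_1}{X_1+X_2},\quad \xi_2=\frac{r'}r\frac{X_3}{X_3+X_4}.$$
The variables $B',\xi_1,\xi_2$ are independent, and $\mathbb E\xi_1=\mathbb E\xi_2=1$. Let $D_b=b\xi_1+(1-b)\xi_2$ and $D=D_{B'}$. Then $D=(r'/r)(X_1+X_3)/\sum_jX_j$ is independent of $B$, and $DB=B'\xi_1$. Hence $\mathbb E[D\mid B']=1$ and $\mathbb E[DB\mid B']=B'$. Jensen's inequality with weight $D$, conditionally on $B'$, gives
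$$\mathbb E\phi(B)=\mathbb E[D\phi(B)]\le\mathbb E\phi(B').$$

Now let $w(b)=b/(z+b)$. Concavity of the logarithm gives $\log\frac{z+B'}{z+B}\le w(B')\log\frac{B'}B$. Since $B'/B=D/\xi_1$, the left side of (4) equals
$$\mathbb E\Big[D\log\frac{z+B'}{z+B}\Big]\le\mathbb E[w(B')\gamma(B')],\qquad\text{where }\ \gamma(b)=\mathbb E\Big[D_b\log\frac{D_b}{\xi_1}\Big].$$
The function $\gamma$ is convex and vanishes at $b=1$. It is nonnegative, because $x\log(x/y)\ge x-y$. It is therefore nonincreasing on $[0,1]$. Since $w$ is nondecreasing, Chebyshev's association inequality gives
$$\mathbb E[w(B')\gamma(B')]\le\mathbb Ew(B')\,\mathbb E\gamma(B').$$
Finally, $\mathbb E\gamma(B')=\mathbb E[D\log(B'/B)]=\mathbb E\log B'-\mathbb E\log B$. ∎

The third lemma compares arbitrary miss sets with nested ones. Fix a positive probability vector $p$ and numbers $N=r_0\ge r_1\ge\dots\ge r_L>0$. Let $U_k=\{k,\dots,L\}$ and $m_k=p(U_k)$. Let $\nu$ be the law on the simplex under which the ratios
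$$\frac{\mu_k}{\mu(U_k)}\sim\mathrm{Beta}(r_kp_k,\ r_km_{k+1}),\qquad k=1,\dots,L-1,\tag{5}$$
are independent. For a nonempty set $A$, define
$$J(A)=p(A)\,\mathbb E_\nu\log\frac{p(A)}{\mu(A)}.$$

**Lemma 5.** *Suppose that every $A_s$ contains file $L$, and that weights $\lambda_s>0$ satisfy $\sum_{s:\,i\in A_s}\lambda_s=N-r_i$ for all $i$. Then*
$$\sum_s\lambda_sJ(A_s)\le\sum_{j=1}^L(r_{j-1}-r_j)J(U_j).$$

*Proof.* Let $\mathbb E_k$ denote expectation under the law $\nu_k$ obtained from (5) by replacing $r_j$ with $r_k$ for all $j>k$. Thus $\nu_1=\mathrm{Dir}(r_1p)$ and $\nu_L=\nu$.

Under $\nu_{k-1}$ and $\nu_k$, the vector $(\mu_1,\dots,\mu_{k-1})$ has the same law. The normalized restriction of $\mu$ to $U_k$ is independent of this vector. It is Dirichlet with parameters $(rp_i)_{i\ge k}$, where $r=r_{k-1}$ and $r=r_k$, respectively.

Fix a set $A$ containing $L$, and let $x_k=p(A\cap U_k)>0$. Write
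$$\mu(A)=\mu(U_k)(z_k+B_k),\qquad z_k=\frac{\mu(A\setminus U_k)}{\mu(U_k)},\qquad B_k=\frac{\mu(A\cap U_k)}{\mu(U_k)}.$$
Under the two laws, $B_k\sim\mathrm{Beta}(rx_k,r(m_k-x_k))$ with the respective values of $r$. If $x_k=m_k$ or $r_{k-1}=r_k$, the law of $B_k$ does not change, and the comparisons below at that index are trivial.

We first show that
$$\mathbb E_j\frac{\mu(A\cap U_k)}{\mu(A)}\le\frac{x_k}{p(A)}\qquad(1\le j\le k).\tag{6}$$
Equality holds for $j=1$, since $\nu_1$ is Dirichlet. For $2\le j\le k$, factor the ratio as
$$\frac{B_j}{z_j+B_j}\cdot\frac{\mu(A\cap U_k)}{\mu(A\cap U_j)}.$$
The proportions within a block of a Dirichlet vector are independent of the block's total. Hence, under both $\nu_{j-1}$ and $\nu_j$, the second factor is independent of the first and has mean $x_k/x_j$. The first factor is concave in $B_j$. By Lemma 4, its mean does not increase on passing from $\nu_{j-1}$ to $\nu_j$. This proves (6).

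Next, define
$$g_1(x)=x\,d(r_1x),\qquad g_k(x)=x\,[d(r_kx)-d(r_{k-1}x)]\quad(k\ge2),$$
and let $G_k(x)=g_k(x)-x\,g_k(m_k)/m_k$. By (3) and the convexity of $\eta$, each $G_k$ is convex. A $\mathrm{Beta}(y,y')$ variable has mean logarithm $\psi(y)-\psi(y+y')$. Therefore
$$p(A)\,\mathbb E_1\log\frac{p(A)}{\mu(A)}=G_1(x_1),\qquad \mathbb E_{k-1}\log B_k-\mathbb E_k\log B_k=\frac{G_k(x_k)}{x_k}\ge0.$$
Applying (4) conditionally on $(\mu_1,\dots,\mu_{k-1})$, and then (6) with $j=k-1$, we obtain
$$p(A)\big[\mathbb E_{k-1}\log\mu(A)-\mathbb E_k\log\mu(A)\big]\le G_k(x_k).$$
Summing over $k$ gives
$$J(A)\le\sum_{k=1}^LG_k\big(p(A\cap U_k)\big).\tag{7}$$
For $A=U_j$, (7) is an equality. Indeed, $z_k=0$ and $x_k=p(A)$ when $k\le j$, while $B_k=1$ and $G_k(x_k)=0$ when $k>j$.

It remains to show that, for every convex $G$ and nonnegative vector $w$,
$$\sum_s\lambda_sG(w(A_s))\le\sum_j(r_{j-1}-r_j)\,G(w(U_j)).\tag{8}$$
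Both weighted families cover file $i$ with weight $N-r_i$. Both have total weight $N-r_L$, because all their sets contain $L$. So (8) is an equality for affine $G$.

On a finite set of arguments, a convex function is an affine function plus a nonnegative combination of functions $(x-t)_+$. It thus suffices to treat $G(x)=(x-t)_+$ with $0\le t\le w(\mathcal L)$. Choose $0\le v\le w$ with $v(\mathcal L)=t$, filling the coordinates in the order $L,L-1,\dots,1$. Then
$$(w(A)-t)_+\le(w-v)(A)$$
for every $A$, with equality for every $U_j$. The right side is additive in $A$, so it has the same weighted sum over both families. This proves (8).

The lemma follows from (7) on applying (8) with $G=G_k$ and $w_i=p_i\mathbf 1\{i\ge k\}$, and summing over $k$. ∎

We can now prove Theorem 2.

*Proof of Theorem 2.* If $M=0$, the cost is one and the claim is immediate from Lemma 3. Otherwise, let $\lambda$ maximize $\Phi$, and put $p_i=a_i/r_i$. Stationarity gives $\lambda_sp(A_s)=1$ for every $s$. Hence
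$$N\,p(\mathcal L)=r\cdot p+\sum_s\lambda_sp(A_s)=a+M=N,$$
and $p$ is a probability vector.

The files of $K$ belong to every $A_s$, so they share the smallest rate. Order the files by nonincreasing $r_i$, with $K$ last, and set $r_0=N$. The hypotheses of Lemma 5 then hold.

Let $e_k=(r_{k-1}-r_k)m_k$. A change of variables in (5) shows that $\nu$ has density
$$\frac1{Z_\nu}\prod_i\mu_i^{a_i-1}\prod_{k}\mu(U_k)^{e_k},\qquad Z_\nu=\prod_{k<L}\frac{\Gamma(a_k)\Gamma(r_km_{k+1})}{\Gamma(r_km_k)}.$$
By Jensen's inequality,
$$\begin{aligned}\log\frac Z{Z_\nu}&\ge\sum_s\mathbb E_\nu\log\mu(A_s)-\sum_ke_k\,\mathbb E_\nu\log\mu(U_k)\\&=\sum_s\log p(A_s)-\sum_ke_k\log m_k+\Big[\sum_k(r_{k-1}-r_k)J(U_k)-\sum_s\lambda_sJ(A_s)\Big].\end{aligned}$$
The bracket is nonnegative by Lemma 5. Substituting in (2), and using $\lambda_sp(A_s)=1$ and $a_L=r_Lm_L$, gives
$$\rho(\lambda)\ge\Gamma(a)a^{-a}\,\frac{\prod_{k=2}^L\Gamma(r_{k-1}m_k)}{\prod_{k=1}^L\Gamma(r_km_k)}\prod_{k=1}^Lr_k^{a_k}m_k^{-e_k}.$$
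On writing $\Gamma(x)=x^xe^{-x}/\omega(x)$, all powers and exponentials cancel. Since $m_1=1$, we are left with
$$\rho(\lambda)\ge\frac{\omega(N)}{\omega(a)}\prod_{k=1}^L\frac{\omega(r_km_k)}{\omega(r_{k-1}m_k)}.$$

Whenever $r_k<r_{k-1}$, the set $U_k$ contains $K$. By Lemma 3, replacing each $m_k$ with $p(K)$ does not increase the product, which then telescopes. As $r_Lp(K)=\kappa$, we obtain
$$\rho(\lambda)\ge\frac{\omega(N)}{\omega(a)}\cdot\frac{\omega(\kappa)}{\omega(N\kappa/r_L)}.\tag{9}$$
Now $N\kappa/r_L=Np(K)=\kappa+\sum_s\lambda_sp(K)\le\kappa+M$. Since $\omega$ is increasing, this proves the first inequality. If every $A_s$ equals $K$, then $\nu=f$ and each step is an equality.

For the second inequality, Lemma 3 and $\omega(1)=1/e$ give
$$\frac{\omega(\kappa+M)\,\omega(a)}{\omega(N)}\le\sqrt{\frac{(\kappa+M)\,a}{2\pi N}},\qquad\omega(\kappa)\ge\frac{\min\{\kappa,\sqrt\kappa\}}e.$$
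Both $\kappa+M$ and $a$ are at most $N$, and $e/\sqrt{2\pi}<1.09$. ∎

### C. Arbitrary Caching Policies

CB-FPS may eventually cache every file, and then Theorem 2 no longer applies. We handle this case by adding an uncached file in the analysis only. Let
$$h^*=\mathbb E\max_{|S|=C}\mu(S)$$
be the hit rate of the genie, averaged over the prior.

**Theorem 6.** *Let $\alpha_0\ge1$, and let $\mu$ be drawn from the prior. For every policy, the history $h_T$ after $T$ rounds satisfies*
$$\mathbb E[\mathrm{cost}(h_T)]\le1.5\sqrt{1+Th^*/\alpha_0}.$$
*Moreover, for every policy and Lebesgue-almost every fixed $\mu$, we have $\sup_{T\ge1}\mathrm{cost}(h_T)/\sqrt T<\infty$ almost surely.*

*Remark 3.* Under the uniform prior, the $k$th largest popularity has mean $L^{-1}\sum_{j=k}^L1/j$. Hence $h^*\le(C/L)(1+\log(L/C))$. On average over this prior, CB-FPS can therefore be run exactly with fewer than $2.2$ marginal samples per round, for the first $L^2/(C+C\log(L/C))$ rounds.

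*Proof.* Enlarge the library by a file $\star$ of prior weight $1/2$. Run the same policy, which never caches $\star$, and mark the quantities of the enlarged model by $+$. Thus $N^+=N+1/2$ and $A_s^+=A_s\cup\{\star\}$.

Let $P$ and $P^+$ be the laws of the history in the two models, averaged over their priors. They have the same support. The policy's choice probabilities cancel in their ratio, so
$$\Lambda(h):=\frac{P^+(h)}{P(h)}=\frac{Z^+}{\Gamma(1/2)\,Z}\cdot\frac{\Gamma(\alpha_0+1/2)}{\Gamma(\alpha_0)}.$$

We can rewrite (2) as
$$W(\lambda):=\frac{\omega(a)}{\omega(N)}\rho(\lambda)=\frac{e^M\,\Gamma(N)\,Z}{\prod_i\Gamma(a_i)}\prod_i\Big(\frac{r_i}N\Big)^{a_i}\prod_s\frac{\lambda_s}N.$$
Let $\lambda^+$ be optimal in the enlarged model, and let $\theta=r^+_\star/N^+$. Apply (9) with $K=\{\star\}$; it holds trivially if $M=0$. Since $\omega(1/2)=(2\pi e)^{-1/2}$ and $\omega(x)\le\sqrt{x/2\pi}$,
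$$W^+(\lambda^+)\ge\frac{\omega(1/2)}{\omega(1/(2\theta))}\ge\sqrt{2\theta/e}.$$

In the original model, take $\lambda=(N/N^+)\lambda^+$. Then $r_i/N=r_i^+/N^+$, so $\lambda$ is feasible and
$$W(\lambda)=\frac{\Gamma(1/2)\,\Gamma(N)\,Z}{\Gamma(N^+)\,Z^+}\cdot\frac{W^+(\lambda^+)}{\sqrt\theta}.$$
The factor $\sqrt\theta$ cancels, which is the reason for choosing prior weight $1/2$. It follows that
$$\mathrm{cost}(h)\le\sqrt{\frac e2}\cdot\frac{\omega(a)}{\omega(N)}\cdot\frac{\Gamma(N+1/2)}{\Gamma(N)}\cdot\frac{\Gamma(\alpha_0)}{\Gamma(\alpha_0+1/2)}\,\Lambda(h).$$
Log-convexity gives $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$. We use this at $x=N$ and $x=\alpha_0+1/2$, together with $\omega(a)/\omega(N)\le\sqrt{a/N}$, to get
$$\mathrm{cost}(h)\le\frac{\sqrt{e\,a\,(\alpha_0+1/2)/2}}{\alpha_0}\,\Lambda(h)\le1.5\sqrt{1+H/\alpha_0}\;\Lambda(h).\tag{10}$$

Taking expectations under $P$ and applying Jensen's inequality yields
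$$\mathbb E[\mathrm{cost}(h_T)]\le1.5\,\mathbb E^+\sqrt{1+H/\alpha_0}\le1.5\sqrt{1+\mathbb E^+[H]/\alpha_0}.$$
In the enlarged model, the original files have popularities $(1-\mu_\star)\mu$, where $\mu$ follows the original prior. Hence $\mathbb E^+[H]\le Th^*$, which proves the first claim.

Finally, $\Lambda(h_T)$ is a nonnegative martingale under $P$, so it is almost surely bounded. The second claim follows from (10) and Fubini's theorem, because the prior has a positive density. ∎

## IV. Limits of Marginal Sampling

We now ask whether other marginal distributions, or another selection rule, could do better. We call a marginal sampler *accurate* on $h$ if the law of its output profile is within total variation distance $1/4$ of the posterior.

### A. A Matching Lower Bound

Let $\alpha_i=\alpha$ for all $i$, and let $2\le C\le L-2$. Consider the policy that always caches the same set. Split this set into parts $D_1,D_2$ of sizes $\lfloor C/2\rfloor,\lceil C/2\rceil$, and let $H_1,H_2$ be their hit counts. The set $D_3$ of uncached files has prior weight $\kappa=\alpha(L-C)$.

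**Theorem 7.** *Suppose that $\kappa\ge3$. On every history of this policy, every accurate marginal sampler has cost at least*
$$10^{-5}\sqrt{\min\{H_1,H_2,M\}/\kappa}.$$
*If also $\alpha C\ge6$, $C\le L/2$, and $\mu$ is drawn from the prior, then a marginal sampler that is accurate on these histories has expected cost at least*
$$10^{-6}\sqrt{(C/L)(1+T/\alpha_0)}.$$

*Remark 4.* The first bound matches Theorem 2 up to an absolute constant when $H,M\ge\alpha_0$ and each part receives at least a third of the hits. The second matches Theorem 6 in its growth with $T$. It matches in all parameters, up to an absolute constant, when $L=2C$.

The proof uses the following lemma. It says that independent weights can rarely fix the total mass of a group while leaving the split of that mass uncertain.

**Lemma 8.** *Let $D_1,D_2,E_1,F_1,\dots,E_k,F_k$ be disjoint nonempty sets of files. Let $w_0,\dots,w_k>0$ and $0<\delta\le1/2$. Suppose that the posterior has the following two properties.*

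1. *With probability at least $3/4$, all the ratios $\dfrac{\mu(D_2)}{w_0\,\mu(D_1)}$ and $\dfrac{\mu(E_\ell\cup F_\ell)}{w_\ell\,\mu(D_1)}$ lie in $[1-\delta,1+\delta]$.*
2. *The splits $\beta_\ell=\mu(E_\ell)/\mu(E_\ell\cup F_\ell)$ are independent, with densities at most $b$.*

*Then every accurate marginal sampler has cost at least $\frac1{20}(81b\delta)^{-k}$.*

*Proof.* Let $Q$ be the law of one draw, $f'$ the law of the output, and $c$ the cost. The decision to make a draw precedes that draw. Summing over draws therefore gives $f'(\Omega)\le c\,Q(\Omega)$ for every event $\Omega$.

For a vector $j$ of $k$ nonnegative integers, let $\Omega_j$ be the intersection of the event in property 1 with
$$\{j_\ell\delta\le\beta_\ell<(j_\ell+1)\delta\text{ for all }\ell\}.$$
These events are disjoint, and $f(\Omega_j)\le(b\delta)^k$. By accuracy,
$$\frac12\le\sum_j\min\{f(\Omega_j),f'(\Omega_j)\}\le\sqrt{c\,(b\delta)^k}\,\sum_j\sqrt{Q(\Omega_j)}.\tag{11}$$

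To bound the last sum, consider the independent variables
$$V=Y(D_1),\quad V'=\frac{Y(D_2)}{w_0},\quad X_\ell=\frac{Y(E_\ell)}{w_\ell},\quad X'_\ell=\frac{Y(F_\ell)}{w_\ell}.$$
Let $u$ range over the integer powers of $1+\delta$. If $\Omega_j$ occurs and $u\le V<(1+\delta)u$, then
$$(1+\delta)^{-2}\le\frac{V'}u\le(1+\delta)^2,\qquad\Big|\frac{X_\ell}u-j_\ell\delta\Big|\le4\delta,\qquad\Big|\frac{X'_\ell}u-(1-j_\ell\delta)\Big|\le4\delta.$$
Denote the probabilities of these four kinds of condition, on $V,V',X_\ell,X'_\ell$, by $q(u)$, $q'(u)$, $q_\ell(u,j_\ell)$, $q'_\ell(u,j_\ell)$. Counting overlaps gives $\sum_uq(u)=1$ and $\sum_uq'(u)\le5$. For fixed $u$, each of $q_\ell$ and $q'_\ell$ sums to at most $9$ over $j_\ell$.

Independence, subadditivity of the square root, and the Cauchy-Schwarz inequality now give
$$\sum_j\sqrt{Q(\Omega_j)}\le\sum_u\sqrt{q(u)q'(u)}\,\prod_{\ell=1}^k\sum_{j_\ell}\sqrt{q_\ell(u,j_\ell)q'_\ell(u,j_\ell)}\le\sqrt5\cdot9^k.$$
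Substituting in (11) proves the lemma. ∎

*Proof of Theorem 7.* Under the posterior, $(\mu(D_1),\mu(D_2),\mu(D_3))$ is Dirichlet with parameters
$$\sigma_1=\alpha|D_1|+H_1,\qquad\sigma_2=\alpha|D_2|+H_2,\qquad\sigma_3=\kappa+M.$$
Let $\sigma=\min_i\sigma_i$. We show that the cost is at least $10^{-5}\sqrt{\sigma/\kappa}$. Since the cost is at least one, we may assume $\sigma\ge784$. Then $\delta=14/\sqrt\sigma\le1/2$.

Represent the three masses by normalized independent Gamma variables. By Chebyshev's inequality, all three variables are within a factor $1\pm\delta/4$ of their means with probability at least $1-48/(\delta^2\sigma)>3/4$. Split $D_3$ as evenly as possible into $E_1,F_1$. Property 1 of Lemma 8 then holds with $k=1$, $w_0=\sigma_2/\sigma_1$ and $w_1=\sigma_3/\sigma_1$.

The split $\beta_1$ retains its prior law $\mathrm{Beta}(\alpha|E_1|,\alpha|F_1|)$. Both parameters are at least $\kappa/3\ge1$, so this law is log-concave. Its variance is at least $2/(9(\kappa+1))\ge1/(6\kappa)$. A log-concave density on the line is at most the reciprocal of its standard deviation [7, Lemma 5.5]. Thus property 2 holds with $b=\sqrt{6\kappa}$, and the cost is at least
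$$\frac1{1620\,b\,\delta}\ge10^{-5}\sqrt{\sigma/\kappa}.$$
This proves the first claim.

For the second claim, note that $\alpha|D_i|\ge2$. The posterior mean of $1/\mu(D_i)$ is $(N-1)/(\sigma_i-1)$, and its prior mean is $(\alpha_0-1)/(\alpha|D_i|-1)$. Therefore
$$\mathbb E\frac1{\sigma_i}\le\frac{\alpha_0-1}{(N-1)(\alpha|D_i|-1)}\le\frac{2L}{N|D_i|}.$$
As $|D_1|,|D_2|\ge C/3$ and $|D_3|\ge C$, we get $\mathbb E[1/\sigma]\le14L/(CN)$. Jensen's inequality gives $\mathbb E\sqrt\sigma\ge\sqrt{CN/(14L)}$. The claim follows from $\kappa\le\alpha_0$. ∎

### B. A Profile with Superpolynomial Cost

One might hope that Theorem 6 holds uniformly over all fixed profiles. The following example shows that no polynomial bound of this kind is possible for marginal samplers.

**Theorem 9.** *Let $C=2$ and let the prior be uniform. For each large $n$, there are a profile on $L=2(n^5+n)$ files and a deterministic policy with the following property. With probability $1-o(1)$, the policy reaches within $O(L^2)$ rounds a history on which every accurate marginal sampler has cost at least $2^n/80$.*

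The policy evicts unlucky files early, so the posterior underestimates their total popularity. It must assign the remaining mass to a few other pairs of files. Misses then fix the relative masses of these pairs, without revealing how any pair is split.

*Proof.* Set $B=n^5$, $m=n^4$ and $w=400$. The library consists of $B$ *bulk pairs* and $n$ *test pairs*. The true profile is uniform on the bulk files and zero on the test files.

The policy caches each bulk pair in turn for $wB$ rounds. If the pair receives more than $w$ hits, it stays for another $wB$ rounds. The policy then caches each test pair for $m$ rounds, all of which are misses. This takes $O(L^2)$ rounds.

*The bulk estimates are biased.* Let bulk pair $j$ receive $H_j$ hits in $\tau_j$ rounds, and set $\zeta_j=B(2+H_j)/\tau_j$. Its hit count $X$ in the first $wB$ rounds is binomial with mean $w$. Conditionally on $X$, the mean of $\zeta_j$ is $1+(2+X-w)/w$ if $X\le w$, and $1+(2+X-w)/(2w)$ otherwise. Hence
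$$\mathbb E\zeta_j\le1+\frac2w-\frac{\mathbb E(w-X)_+}{2w}.$$
As $B\to\infty$, $\mathbb E(w-X)_+$ tends to its Poisson value $\omega(400)>7$. Thus $\mathbb E\zeta_j\le1-1.5/w$ for large $n$. The $\zeta_j$ are independent and have uniformly bounded variance. So, with $\gamma=1/(2w)$,
$$\frac1B\sum_j\zeta_j\le1-2\gamma\tag{12}$$
with probability $1-o(1)$. Fix a history satisfying (12).

*The posterior.* Let $z_j$ be the mass of bulk pair $j$, and let $\epsilon=1-\sum_jz_j$. Write the mass of test pair $\ell$ as $\epsilon v_\ell$. Let $R$ be the law under which
$$z_j\sim\mathrm{Beta}(2+H_j,\ \tau_j-H_j+1),\qquad v\sim\mathrm{Dir}(2,\dots,2)$$
are all independent. By (1), the posterior of $(z,v)$ has density proportional to
$$\mathbf 1\{\epsilon>0\}\,\epsilon^{2n-1}\prod_{\ell=1}^n(1-\epsilon v_\ell)^m\tag{13}$$
with respect to $R$. The splits within the test pairs remain independent and uniform.

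Let $u=(1/n,\dots,1/n)$. Consider the image of the simplex under $v'\mapsto(1-1/m)u+v'/m$. The density of $v$ is proportional to $\prod_\ell v_\ell$, so this image has $R$-probability at least $m^{-(2n-1)}$. On it, $\|v-u\|_2\le1/m$ and every $v_\ell\le1/2$. The second derivative of $\log(1-x)$ is at least $-4$ on $[0,1/2]$, and the linear terms of the expansion around $u$ cancel. For $0<\epsilon\le1$, it follows that
$$\mathbb E_v\prod_\ell(1-\epsilon v_\ell)^m\ge m^{-(2n-1)}e^{-2/m}(1-\epsilon/n)^{nm}\ge m^{-2n}(1-\epsilon/n)^{nm}.\tag{14}$$

*The test pairs receive constant mass.* Under $R$, every moment of $z_j$ is at most that of a Gamma variable with shape $2+H_j$ and rate $\tau_j$. Since $\tau_j\ge B$,
$$\mathbb E_R\,e^{\gamma Bz_j}\le(1-\gamma B/\tau_j)^{-(2+H_j)}\le e^{\gamma\zeta_j/(1-\gamma)}.$$
By (12), $\mathbb E_R\,e^{\gamma B\sum_jz_j}\le e^{\gamma B(1-\gamma)}$. Markov's inequality gives
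$$R(\epsilon<\gamma/2)\le e^{-\gamma^2B/2}.$$
The weight (13) is at most one, and by (14) its $R$-mean is at least $e^{-O(n^4)}$. As $B=n^5$, the posterior probability of $\epsilon<\gamma/2$ is $o(1)$.

*The test pairs have nearly equal masses.* The second derivative of $\log(1-x)$ is at most $-1$ on $[0,1)$. Hence
$$\prod_\ell(1-\epsilon v_\ell)^m\le(1-\epsilon/n)^{nm}\exp\big(-m\epsilon^2\|v-u\|_2^2/2\big).$$
Let $\delta=1/162$, and condition on any $z$ with $\epsilon\ge\gamma/2$. By (14), the posterior probability that $\|v-u\|_2>\delta/(4n)$ is at most
$$m^{2n}\exp\Big(-\frac{m\gamma^2\delta^2}{128\,n^2}\Big)=o(1).$$
Thus, with posterior probability $1-o(1)$, every ratio $v_\ell/v_1$ lies in $[1-\delta,1+\delta]$.

Now apply Lemma 8. Take the first two test pairs as $D_1,D_2$, and the two files of each remaining test pair as $E_\ell,F_\ell$. With $k=n-2$, $b=1$ and all $w_\ell=1$, the cost is at least $2^{n-2}/20$. ∎

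*Remark 5.* The ties and zeros in this profile are inessential. Perturbing it by $L^{-3}$ in total variation changes the law of the history by $o(1)$, so the popularities can be made positive and distinct.

## V. Conclusion

We studied the cost of full posterior sampling for the caching bandit, measured in marginal samples. The posterior is an exponentially large mixture, but $O(\sqrt T)$ marginal samples suffice to sample it exactly. This holds on every history with an uncached file, and on average over any Dirichlet prior of total weight at least one. Under either hypothesis, the exponent $1/2$ is optimal among marginal samplers. Without them, the cost can be superpolynomial.

Our lower bounds concern marginal samplers that reproduce the whole sampled profile. They do not exclude faster methods that use dependent proposals or generate only the top $C$ files. Also, the policy in Theorem 9 is not CB-FPS. We leave open whether the histories generated by CB-FPS itself have polynomial cost uniformly over all fixed profiles.

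## References

[1] A. Bura, D. Rengarajan, D. Kalathil, S. Shakkottai, and J.-F. Chamberland-Tremblay, "Learning to cache and caching to learn: Regret analysis of caching algorithms," arXiv:2004.00472, 2020.

[2] W. R. Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples," *Biometrika*, vol. 25, 1933.

[3] J. M. Dickey, J.-M. Jiang, and J. B. Kadane, "Bayesian methods for censored categorical data," *J. Amer. Statist. Assoc.*, vol. 82, 1987.

[4] R. J. Connor and J. E. Mosimann, "Concepts of independence for proportions with a generalization of the Dirichlet distribution," *J. Amer. Statist. Assoc.*, vol. 64, 1969.

[5] H. Maennel, "Exact marginal inference in latent Dirichlet allocation," arXiv:2004.00115, 2020.

[6] D. Sontag and D. M. Roy, "Complexity of inference in latent Dirichlet allocation," in *Proc. NIPS*, 2011.

[7] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, 2007.

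[8] T. Tsuchiya, J. Honda, and M. Sugiyama, "Analysis and design of Thompson sampling for stochastic partial monitoring," in *Proc. NeurIPS*, 2020.

[9] F. Koehler, H. Lee, and A. Risteski, "Sampling approximately low-rank Ising models: MCMC meets variational methods," arXiv:2202.08907, 2022.

[10] B. W. Turnbull, "The empirical distribution function with arbitrarily grouped, censored and truncated data," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

[11] J. Dhaene, M. Denuit, M. J. Goovaerts, R. Kaas, and D. Vyncke, "The concept of comonotonicity in actuarial science and finance: Theory," *Insurance: Mathematics and Economics*, vol. 31, 2002.

[12] L. Gurvits, "Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electron. J. Combin.*, vol. 15, 2008.

[13] X. Nie, X. Tian, J. Taylor, and J. Zou, "Why adaptively collected data have negative bias and how to correct for it," in *Proc. AISTATS*, 2018.

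[14] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.
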